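\documentclass[11pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\vec{V}_p}
\newcommand{\Ld}{\vec{V}_d}
\newcommand{\Fp}{\mathcal{F}_p}
\newcommand{\Fd}{\mathcal{F}_d}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\Ss}{\mathcal{S}^\star}
\newcommand{\Zs}{\mathcal{Z}^\star}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\diam}{\operatorname{Diam}}
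\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\thp}{\theta_p^\star}
\newcommand{\thd}{\theta_d^\star}
\newcommand{\eps}{\varepsilon}

\title{On the Tight Relation Between LP Sharpness and Limiting Error Ratio Under Multiple Optima, with Implications for Restarted PDHG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LP sharpness and the Limiting Error Ratio are two condition measures used to analyze the restarted primal-dual hybrid gradient method (PDHG) for linear programming (LP). For an LP with $n$ variables and a unique optimal solution, Xiong and Freund bounded the Limiting Error Ratio by $\sqrt n$ times the relative size of the dual optimal set, divided by the LP sharpness. We remove both the uniqueness hypothesis and the factor $\sqrt n$. Multiple optima cost one additive term, the relative diameter of the primal optimal set divided by the dual sharpness. We also prove a second bound, in which the size of the primal optimal set takes the place of the dual one. The smaller of the two bounds is asymptotically attained, constants included, by problems with six variables. A further result covers unbounded optimal sets. The same technique gives a dimension-free iteration bound for restarted PDHG that, up to a logarithm, is linear in the reciprocal of the LP sharpness and holds whenever the optimal sets are bounded.
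\end{abstract}

\section{Introduction}\label{sec:intro}

Let $V_p\subset\R^n$ be an affine subspace with associated linear subspace $\Lp$, and consider the linear programming (LP) problem
\begin{equation}\label{eq:LP}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad x\in V_p,\ x\ge0\ .
\end{equation}
The standard form corresponds to $V_p=\{x:Ax=b\}$. Projecting $c$ onto $\Lp$ only shifts the objective by a constant on $V_p$. We keep the standing assumption of Xiong and Freund \cite{XFrel} throughout.

\begin{assumption}\label{as}
Problem \eqref{eq:LP} attains its optimal value $f^\star$, and $c\in\Lp$. Each of \eqref{eq:LP} and its dual has a feasible solution that is not optimal.
\end{assumption}

Put $\Ld:=\Lp^\perp$, and let $q\in\Ld$ be the least-norm point of $V_p$. With $V_p=q+\Lp$ and $V_d:=c+\Ld$, the primal-dual pair takes the symmetric form of Todd and Ye \cite{TY}:
\begin{equation}\label{eq:PD}\tag{PD}
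\text{(P)}\ \ \min\{c^\top x:\ x\in\Fp:=V_p\cap\R^n_+\},\qquad
\text{(D)}\ \ \max\{-q^\top s:\ s\in\Fd:=V_d\cap\R^n_+\}\ .
\end{equation}
The optimal sets are written $\Xs$ and $\Ss$, and $\gap(x,s):=c^\top x+q^\top s$.

In \cite{XFguar}, Xiong and Freund bounded the complexity of the restarted primal-dual hybrid gradient method (PDHG) in terms of the LP sharpness values $\mu_p,\mu_d$ and the Limiting Error Ratios $\thp,\thd$ of (P) and (D). The main theorem of their companion paper \cite[Theorem 3.1]{XFrel} relates the two measures: if $\Xs$ is a single point, then
\begin{equation}\label{eq:old}
\thp\le\frac{\sqrt n}{\mu_p}\cdot\frac{\dist(0,\Ss)+\diam(\Ss)}{\dist(0,V_d)}\ .
\end{equation}
This leaves open whether the dimension has to appear, what happens when there are multiple optima, and what the best bound of this kind is. Our results are the following.
\begin{enumerate}
\item Whenever $\Xs$ and $\Ss$ are bounded, $\thp$ satisfies a dimension-free bound that is of first order in $1/\mu_p$ and $1/\mu_d$ (Theorem \ref{thm:main}). On every instance for which \eqref{eq:old} applies and is finite, the new bound is smaller by a factor of at least $\sqrt n$. The gain is unbounded already for $n=3$. The theorem also controls the error ratio far from $\Xs$.
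\item The new bound is asymptotically attained, including its constants (Theorem \ref{thm:tight}). It remains tight within an absolute factor when the sharpness values and the sizes of the optimal sets are prescribed separately (Proposition \ref{prop:six}).
\item For unbounded optimal sets we give a finite bound that uses the optimal extreme points and two constants of the implicit equalities, neither of which can be omitted (Theorem \ref{thm:unb}).
\item In \cite{XFrel}, inequality \eqref{eq:old} leads to an iteration bound for restarted PDHG that scales as $\sqrt n/\mu^2$ and requires unique primal and dual solutions. We obtain the scaling $1/\mu$, for the same method and step-sizes, and require only bounded optimal sets (Theorem \ref{thm:pdhg}).
\end{enumerate}

The Limiting Error Ratio is a local relative of the Hoffman constant \cite{Hof}; see \cite{Pena,PVZ} for characterizations and computable bounds for the latter. Bounds on $\thp$ in terms of a strictly feasible point or the distance to infeasibility appear in \cite{XFguar}. LP sharpness is a normalized modulus of weak sharp minima \cite{BF,MM}. Later analyses of restarted PDHG use the geometry of primal-dual level sets \cite{XFlevel,XFlevel2} or, for unique optima, a closed-form condition number \cite{Xiong}, and we compare with these in Section \ref{sec:pdhg}. We know of no earlier improvement of \eqref{eq:old} itself.

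\paragraph{Notation.}
The norm $\|\cdot\|$, the distance $\dist$ and the diameter $\diam$ are Euclidean. We write $P$ and $Q$ for the orthogonal projections onto $\Lp$ and $\Ld$, so that $V_p=\{x:Qx=q\}$ and $V_d=\{s:Ps=c\}$. Vector inequalities are componentwise. The positive and negative parts of $x$ are $x^+,x^-\ge0$, and thus $\dist(x,\R^n_+)=\|x^-\|$. For an index set $J$, the vector $x_J\in\R^n$ agrees with $x$ on $J$ and is zero elsewhere.

\paragraph{Organization.}
Section \ref{sec:measures} defines the condition measures. Section \ref{sec:relation} proves the main theorem, shows that it is tight, and treats unbounded optimal sets. Section \ref{sec:pdhg} derives the iteration bound.

\section{The Two Condition Measures and the Size of the Optimal Sets}\label{sec:measures}

Both definitions are due to \cite{XFguar}, and we state them for (P).

\begin{definition}[Limiting Error Ratio]
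The error ratio of $x\in V_p$ is $\theta(x):=\dist(x,\Fp)/\|x^-\|$ if $x\notin\Fp$, and $\theta(x):=1$ otherwise. The Limiting Error Ratio is
\[
\thp:=\lim_{\eps\searrow0}\ \sup\{\theta(x):\ x\in V_p,\ \dist(x,\Xs)\le\eps\}\ .
\]
\end{definition}

\begin{definition}[LP sharpness]
With $H^\star:=\{x:c^\top x=f^\star\}$, the LP sharpness is
\[
\mu_p:=\inf_{x\in\Fp\setminus\Xs}\frac{\dist(x,V_p\cap H^\star)}{\dist(x,\Xs)}
=\inf_{x\in\Fp\setminus\Xs}\frac{c^\top x-f^\star}{\|c\|\cdot\dist(x,\Xs)}\ .
\]
\end{definition}

Exchanging the roles of (P) and (D) defines $\thd$ and $\mu_d$. The same exchange turns each statement below into a \emph{dual version}. Under Assumption \ref{as} we have $c,q\ne0$ and $\mu_p,\mu_d\in(0,1]$. It is convenient to use the unnormalized sharpness values
\begin{equation}\label{eq:zeta}
\zeta_p:=\mu_p\|c\|=\mu_p\dist(0,V_d)\ ,\qquad \zeta_d:=\mu_d\|q\|=\mu_d\dist(0,V_p)\ ,
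\end{equation}
and the optimality gaps $g_p(x):=c^\top x-f^\star$ and $g_d(s):=q^\top s+f^\star$.

\begin{remark}
The numbers $\zeta_p$ and $\zeta_d$ are the largest constants for which
\begin{equation}\label{eq:sharp}
\zeta_p\dist(x,\Xs)\le g_p(x)\ \text{ on }\Fp\ ,\qquad \zeta_d\dist(s,\Ss)\le g_d(s)\ \text{ on }\Fd\ .
\end{equation}
Since $\Lp\perp\Ld$, we also have
\begin{equation}\label{eq:gap}
x^\top s=\gap(x,s)=g_p(x)+g_d(s)\qquad\text{for all }x\in V_p,\ s\in V_d\ .
\end{equation}
In particular, $g_d(s)=s^\top x^\star$ for all $s\in V_d$ and $x^\star\in\Xs$.
\end{remark}

Bounded optimal sets will be measured by
\[
R_p:=\max_{x\in\Xs}\|x\|\ ,\quad R_d:=\max_{s\in\Ss}\|s\|\ ,\quad D_p:=\diam(\Xs)\ ,\quad D_d:=\diam(\Ss)\ .
\]
Because $q$ and $c$ are the least-norm points of $V_p$ and $V_d$, and nonnegative vectors have nonnegative inner products,
\begin{equation}\label{eq:easy}
R_p\ge\zeta_d\ ,\qquad R_d\ge\zeta_p\ ,\qquad D_p\le\sqrt2R_p\ ,\qquad D_d\le\sqrt2R_d\ .
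\end{equation}

\section{Tight Relation Between Limiting Error Ratio and LP Sharpness}\label{sec:relation}

Our main result needs neither uniqueness nor nondegeneracy.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, and let $\Xs$ and $\Ss$ be bounded. Then
\begin{equation}\label{eq:main}
\thp\ \le\ \frac{D_p}{\mu_d\|q\|}+\min\left\{\frac{R_d}{\mu_p\|c\|}\ ,\ \ \frac{R_p}{\mu_d\|q\|}+\frac{D_d}{\mu_p\|c\|}\right\}\ .
\end{equation}
More generally, at every $x\in V_p$ the error ratio $\theta(x)$ satisfies the same bound with $D_p$ replaced by $\Delta(x):=\max_{x^\star\in\Xs}\|x-x^\star\|$.
\end{theorem}

To compare with \eqref{eq:old}, suppose that the primal solution is unique and that $\Ss$ is bounded (otherwise the right-hand side of \eqref{eq:old} is infinite). Then $D_p=0$, and the first entry of the minimum gives
\[
\thp\le\frac{R_d}{\mu_p\|c\|}\le\frac1{\mu_p}\cdot\frac{\dist(0,\Ss)+\diam(\Ss)}{\dist(0,V_d)}\ ,
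\]
which is \eqref{eq:old} without the factor $\sqrt n$. The second entry has no counterpart in \eqref{eq:old}. It shows that $\mu_p$ is not needed at all when the dual solution is unique. By symmetry we also obtain the following.

\begin{corollary}\label{cor:dual}
Under the hypotheses of Theorem \ref{thm:main},
\[
\thd\le\frac{D_d}{\mu_p\|c\|}+\min\left\{\frac{R_p}{\mu_d\|q\|}\ ,\ \ \frac{R_d}{\mu_p\|c\|}+\frac{D_p}{\mu_d\|q\|}\right\}\ .
\]
If $\Xs=\{x^\star\}$ and $\Ss=\{s^\star\}$, then
\begin{equation}\label{eq:unique}
\max\{\thp,\thd\}\le\min\left\{\frac{\|s^\star\|}{\mu_p\|c\|}\ ,\ \frac{\|x^\star\|}{\mu_d\|q\|}\right\}\ .
\end{equation}
\end{corollary}

As an illustration, take the family in \cite[Section 3.1]{XFrel}, where $V_p=\{x\in\R^3:x_1+x_2+x_3=\sqrt3\}$ and $c=\frac{\cos\gamma}{\sqrt6}(-1,-1,2)+\frac{\sin\gamma}{\sqrt2}(-1,1,0)$ with $0<\gamma<\pi/2$. Here $x^\star=(\sqrt3,0,0)$ and $\mu_p\le\sin\gamma$, so the bound \eqref{eq:old} diverges as $\gamma\searrow0$. The dual problem is one-dimensional, with a unique solution and $\mu_d=\|q\|=1$. Hence \eqref{eq:unique} gives $\thp\le\sqrt3$ for all $\gamma$. This is the exact value, since the points $x^\star+\eps(2,-1,-1)$ have error ratio $\sqrt3$.

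The proof of \eqref{eq:old} repairs an infeasible point by moving it toward an interior point, all of whose coordinates are bounded below by means of Freund's level-set theorem \cite{Fre}. Treating all coordinates at once brings in the $\ell_1$ norm, and with it $\sqrt n$. We also pass between the primal and dual problems, but we follow only the Lagrange multiplier of the projection onto $\Fp$.

Two lemmas prepare the proof. The first is the standard multiplier argument for Hoffman-type bounds; see, for example, \cite{Pena}.

\begin{lemma}\label{lm:mult}
Let $x\in V_p\setminus\Fp$, let $\bar x$ be its projection onto $\Fp$, and put $u:=(\bar x-x)/\|\bar x-x\|$. There is a vector $\lambda$ with
\begin{equation}\label{eq:mult}
\lambda\ge0\ ,\qquad P\lambda=u\ ,\qquad\lambda^\top\bar x=0\ ,
\end{equation}
and every such vector satisfies $\theta(x)\le\|\lambda\|$.
\end{lemma}

\begin{proof}
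The projection $\bar x$ minimizes $u^\top x'$ over $x'\in\Fp$, and \eqref{eq:mult} is the optimality condition of this LP. Since $\bar x-x\in\Lp$, we have $\|\bar x-x\|=\lambda^\top(\bar x-x)=-\lambda^\top x\le\|\lambda\|\,\|x^-\|$.
\end{proof}

Part (i) of the second lemma is a dual form of the known fact that sharpness makes the optimal set stable under perturbations of the objective \cite{MM,BF}, \cite[Theorem 5.1]{XFguar}. Part (ii) controls the perturbed dual solution by pairing opposite perturbations.

\begin{lemma}\label{lm:pert}
Let $u\in\Lp$ with $\|u\|\le1$, and let $x^u$ maximize $u^\top x$ over $\Xs$.
\begin{enumerate}
\item[(i)] There is $s\ge0$ with $Ps=c-\zeta_pu$ and $s^\top x^u=0$.
\item[(ii)] If $\Xs$ is bounded, then for this $s$ there is $\bar s\in\Fd$ with
\[
0\le s\le2\bar s\qquad\text{and}\qquad\dist(\bar s,\Ss)\le\frac{\zeta_pD_p}{2\zeta_d}\ .
\]
\end{enumerate}
\end{lemma}

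\begin{proof}
Let $x\in\Fp$, and let $x^\star$ be its projection onto $\Xs$. By the choice of $x^u$ and by \eqref{eq:sharp},
\[
\zeta_pu^\top(x-x^u)\le\zeta_pu^\top(x-x^\star)\le\zeta_p\dist(x,\Xs)\le c^\top(x-x^u)\ .
\]
So $x^u$ minimizes $(c-\zeta_pu)^\top x$ over $\Fp$, and (i) is the optimality condition of this LP.

For (ii), apply (i) to $-u$. This gives $x'\in\Xs$ and $s'\ge0$ with $Ps'=c+\zeta_pu$ and $s'^\top x'=0$. Then $\bar s:=(s+s')/2$ lies in $\Fd$, and $s\le2\bar s$. From \eqref{eq:gap} and $c^\top x^u=c^\top x'$ we get
\[
2g_d(\bar s)=(s+s')^\top x^u=s'^\top(x^u-x')=\zeta_pu^\top(x^u-x')\le\zeta_pD_p\ .
\]
The distance bound now follows from \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Delta(x)\le D_p+\dist(x,\Xs)$, it suffices to prove the bound on $\theta(x)$. For $x\in\Fp$ that bound follows from \eqref{eq:easy}. Let $x\in V_p\setminus\Fp$, and take $\bar x$, $u$ and $\lambda$ from Lemma \ref{lm:mult}. Projection onto $\Fp$ is nonexpansive, so
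\begin{equation}\label{eq:Delta}
\|\bar x-x^\star\|\le\Delta(x)\qquad\text{for all }x^\star\in\Xs\ .
\end{equation}
We bound $\|\lambda\|$ in two ways.

\emph{First bound.} Take $x^u$ and $s$ from Lemma \ref{lm:pert}(i), and put $\hat s:=s+\zeta_p\lambda$. Then $P\hat s=c$ and $\hat s\ge\zeta_p\lambda\ge0$, so $\hat s$ is dual feasible. By \eqref{eq:gap}, \eqref{eq:mult} and \eqref{eq:Delta}, its gap is
\begin{equation}\label{eq:gaphat}
g_d(\hat s)=\hat s^\top x^u=\zeta_p\lambda^\top(x^u-\bar x)=\zeta_pu^\top(x^u-\bar x)\le\zeta_p\Delta(x)\ .
\end{equation}
Dual sharpness gives $\zeta_p\|\lambda\|\le\|\hat s\|\le R_d+g_d(\hat s)/\zeta_d$, and therefore
\begin{equation}\label{eq:first}
\|\lambda\|\le\frac{\Delta(x)}{\zeta_d}+\frac{R_d}{\zeta_p}\ .
\end{equation}

\emph{Second bound.} Choose a unit vector $v\in\Ld$ with $v^\top\lambda=\|Q\lambda\|$. The dual version of Lemma \ref{lm:pert}, applied to $v$, gives $\tilde x\in\R^n$ and $\hat x\in\Fp$ with
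\[
Q\tilde x=q-\zeta_dv\ ,\qquad0\le\tilde x\le2\hat x\ ,\qquad\dist(\hat x,\Xs)\le\delta:=\frac{\zeta_dD_d}{2\zeta_p}\ .
\]
Put $d:=\tilde x-\bar x$, so that $Qd=-\zeta_dv$. Then
\[
0\le\lambda^\top\tilde x=\lambda^\top d=u^\top Pd-\zeta_d\|Q\lambda\|\ ,
\]
which shows that $\|Pd\|\ge\zeta_d\|Q\lambda\|$. Also $\|Qd\|=\zeta_d=\zeta_d\|P\lambda\|$. Adding the squares yields $\|d\|\ge\zeta_d\|\lambda\|$. On the other hand, $0\le\tilde x\le2\hat x$ implies $\|\tilde x-\hat x\|\le\|\hat x\|$, so by \eqref{eq:Delta}
\[
\|d\|\le\|\hat x\|+\|\hat x-\bar x\|\le(R_p+\delta)+(\Delta(x)+\delta)\ .
\]
Consequently
\begin{equation}\label{eq:second}
\|\lambda\|\le\frac{\Delta(x)}{\zeta_d}+\frac{R_p}{\zeta_d}+\frac{D_d}{\zeta_p}\ .
\end{equation}
The theorem follows from $\theta(x)\le\|\lambda\|$, \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:zeta}.
\end{proof}

\subsection{The upper bound is asymptotically attained}

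Define the positively homogeneous function
\[
\Psi(r_p,r_d,d_p,d_d):=d_p+\min\{r_d,\ r_p+d_d\}\ .
\]
Then \eqref{eq:main} reads $\thp\le\Psi(R_p/\zeta_d,\,R_d/\zeta_p,\,D_p/\zeta_d,\,D_d/\zeta_p)$. The next theorem shows that $\Psi$ is the true worst case when the limits on these four ratios grow in fixed proportion.

\begin{theorem}\label{thm:tight}
Fix $r_p>d_p\ge0$, $r_d>0$ and $d_d\ge0$. There are problems $\mathrm{LP}_K$, $K\ge1$, with $n=6$ that satisfy the hypotheses of Theorem \ref{thm:main} and for which, as $K\to\infty$,
\[
\left(\frac{R_p}{\zeta_d},\frac{R_d}{\zeta_p},\frac{D_p}{\zeta_d},\frac{D_d}{\zeta_p}\right)\le K^2(r_p,r_d,d_p,d_d)+O(K)
\qquad\text{and}\qquad\thp\ge K^2\,\Psi(r_p,r_d,d_p,d_d)\ .
\]
\end{theorem}

Thus every valid upper bound on $\thp$ that is a continuous, nondecreasing and positively homogeneous function of the four ratios is at least $\Psi$ on the region $d_p\le r_p$. In particular, none of the four coefficients in \eqref{eq:main} can be lowered. By \eqref{eq:easy} the only other possible region is $r_p<d_p\le\sqrt2r_p$, where monotonicity shows that $\Psi$ is optimal within a factor $\sqrt2$.

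\begin{proof}
Put $r:=r_p$, $\ell:=r_p-d_p>0$, $a:=\min\{r_d,r_p+d_d\}$, $a':=\min\{a,r\}$ and $\psi:=a+d_p$. Then $\psi=\Psi(r_p,r_d,d_p,d_d)$ and $0\le a-a'\le d_d$. In $\mathrm{LP}_K$, the space $V_p$ consists of the points
\[
x=\big(t,\ K^2w,\ K(f-at),\ K(f-a't),\ K(f-w+r),\ K(w-\ell-\psi t)\big)\ ,\qquad(t,w,f)\in\R^3\ .
\]
The objective is $K^2f$, which agrees on $V_p$ with $c^\top x$ up to a constant, for a unique $c\in\Lp$.

\emph{The instance $\mathrm{LP}_1$.} Feasible points have $f\ge at\ge0$ and $\ell\le w\le r+f$. The optimal points are those with $t=f=0$ and $w\in[\ell,r]$. Hence $g_p(x)=f$ and
\begin{equation}\label{eq:ex1}
\dist(x_2,[\ell,r])\le g_p(x)\quad\text{on }\Fp\ .
\end{equation}
A vector $s$ lies in $V_d$ exactly when $s^\top x-f$ is constant on $V_p$, and by \eqref{eq:gap} that constant is $g_d(s)$. Comparing coefficients gives
\[
s_1=as_3+a's_4+\psi s_6\ ,\qquad s_5=s_2+s_6\ ,\qquad s_3+s_4+s_5=1\ ,\qquad g_d(s)=rs_2+d_ps_6\ .
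\]
For $s\in\Fd$ it follows that
\[
a'-g_d(s)\ \le\ a'(1-s_2-s_6)+\psi s_6\ \le\ s_1\ \le\ a(1-s_2-s_6)+\psi s_6\ \le\ a+g_d(s)\ ,
\]
that is,
\begin{equation}\label{eq:ex2}
\dist(s_1,[a',a])\le g_d(s)\quad\text{on }\Fd\ .
\end{equation}
Every value $s_1\in[a',a]$ occurs at a dual optimal solution with $s_2=s_5=s_6=0$. Both optimal sets are bounded. Non-optimal feasible points are obtained by taking $f>0$ in the primal and $s=(0,1,0,0,1,0)$ in the dual.

Given $x\in\Fp$, let $\xi$ be the point of $[\ell,r]$ nearest to $x_2$. The linear system $x'\in\Fp$, $g_p(x')\le0$, $x_2'=\xi$ is feasible, and by \eqref{eq:ex1} its residual at $x$ is at most $2g_p(x)$. Hoffman's theorem \cite{Hof} bounds the distance to the solution set by a multiple of the residual, with a multiplier independent of the right-hand side. So there is a constant $H$ such that each $x\in\Fp$ admits $x'\in\Xs$ with
\begin{equation}\label{eq:ex3}
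|x_2-x_2'|\le g_p(x)\ ,\qquad\|x-x'\|\le Hg_p(x)\ .
\end{equation}
Likewise, by \eqref{eq:ex2} and after enlarging $H$, each $s\in\Fd$ admits $s'\in\Ss$ with
\begin{equation}\label{eq:ex4}
|s_1-s_1'|\le g_d(s)\ ,\qquad\|s-s'\|\le Hg_d(s)\ .
\end{equation}

\emph{Scaling.} The primal and dual points of $\mathrm{LP}_K$ are the images of those of $\mathrm{LP}_1$ under
\[
x\mapsto(x_1,K^2x_2,Kx_3,\dots,Kx_6)\ ,\qquad s\mapsto(K^2s_1,s_2,Ks_3,\dots,Ks_6)\ ,
\]
and both gaps are multiplied by $K^2$. By \eqref{eq:ex3} and \eqref{eq:ex4}, $\mathrm{LP}_K$ has $1/\zeta_p\le1+H/K$ and $1/\zeta_d\le1+H/K$. Moreover
\[
(R_p,R_d,D_p,D_d)=K^2(r,\ a,\ r-\ell,\ a-a')+O(K)\ .
\]
This proves the estimate for the four ratios.

\emph{The error ratio.} For small $\eps>0$, consider the point with $(t,w,f)=(-\eps,\ell-\psi\eps,0)$. It approaches $\Xs$ as $\eps\searrow0$, and its only negative coordinate is $x_1=-\eps$. All feasible points have $w\ge\ell$, so its distance to $\Fp$ is at least $K^2\psi\eps$. Hence $\thp\ge K^2\psi$.
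\end{proof}

One might hope to do much better by using the six parameters separately, and not only through four ratios. This gains at most a constant factor.

\begin{proposition}\label{prop:six}
Let $\bar\mu_p,\bar\mu_d\in(0,\frac12]$, $\bar R_p,\bar R_d\ge2$, $\bar D_p\in[0,\bar R_p]$ and $\bar D_d\in[0,\bar R_d]$. There is an LP with $n\le5$ and $\|c\|=\|q\|=1$ that satisfies Assumption \ref{as}, has $\mu_i\ge\bar\mu_i$, $R_i\le\bar R_i$ and $D_i\le\bar D_i$ for $i\in\{p,d\}$, and has
\[
\thp\ge\tfrac19\,\Psi\big(\bar R_p/\bar\mu_d,\ \bar R_d/\bar\mu_p,\ \bar D_p/\bar\mu_d,\ \bar D_d/\bar\mu_p\big)\ .
\]
\end{proposition}

\begin{proof}
Let $2k$ be the largest of the three numbers $\min\{\bar R_p/\bar\mu_d,\bar R_d/\bar\mu_p\}$, $\bar D_p/\bar\mu_d$ and $\bar D_d/\bar\mu_p$. Then $k\ge2$ and the value of $\Psi$ is at most $6k$, so it suffices to achieve $\thp\ge k/\sqrt2$. Put $\alpha:=\sqrt{1-k^{-2}}$. We first build a core instance, according to which of the three numbers is the largest.

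\emph{Case 1.} Let $V_p=\{x\in\R^2:\alpha x_1+x_2/k=\bar\mu_d\}$ and $c=\bar\mu_p(1/k,-\alpha)$. The unique solutions are $x^\star=(0,k\bar\mu_d)$ and $s^\star=(k\bar\mu_p,0)$. Both problems are one-dimensional, so $\zeta_p=\|c\|=\bar\mu_p$ and $\zeta_d=\|q\|=\bar\mu_d$. The point of $V_p$ at distance $\eps$ beyond $x^\star$ has $\|x^-\|=\eps/k$, so $\thp=k$.

\emph{Case 2.} Take the same $V_p$ with $c=0$. Then $\Xs=\Fp$ is the segment from $(0,k\bar\mu_d)$ to $(\bar\mu_d/\alpha,0)$, so $R_p=\bar D_p/2$ and $D_p\le\bar D_p$. Also $\Ss=\{0\}$ and $\zeta_d=\bar\mu_d$, and $\thp\ge k$ as before.

\emph{Case 3.} Let $V_p=\{x\in\R^3:x_2=kx_1+x_3\}$, with objective $\sqrt2\bar\mu_px_2$. Then $q=0$ and $\|c\|\le\sqrt2\bar\mu_p$. Feasible points satisfy $\|x\|\le\sqrt2x_2$, so $\Xs=\{0\}$ and $\zeta_p\ge\bar\mu_p$. The set $\Ss=\Fd$ is the segment from $\sqrt2\bar\mu_p(0,1,0)$ to $\sqrt2\bar\mu_p(k,0,1)$, so $R_d\le D_d\le\sqrt3k\bar\mu_p=\frac{\sqrt3}2\bar D_d$. Feasible points have $x_2\ge x_3$, so $\eps(-1/k,0,1)\in V_p$ is at distance at least $\eps/\sqrt2$ from $\Fp$. Hence $\thp\ge k/\sqrt2$.

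In each case $\|c\|,\|q\|\le1/\sqrt2$, $R_i\le\frac{\sqrt3}2\bar R_i$ and $D_i\le\bar D_i$, and the inequalities \eqref{eq:sharp} hold with constants $\bar\mu_p$ and $\bar\mu_d$. Now append two nonnegative variables. The first has cost $\sqrt{1-\|c\|^2}$ and appears in no equation. The second has zero cost and is fixed by an equation at the value $\sqrt{1-\|q\|^2}$. The new instance satisfies Assumption \ref{as} and has $\|c\|=\|q\|=1$. Both square roots exceed $\frac12$, so \eqref{eq:sharp} still holds with $\bar\mu_p$ and $\bar\mu_d$. The diameters are unchanged and $\thp$ does not decrease. Finally $R_i^2\le\frac34\bar R_i^2+1\le\bar R_i^2$.
\end{proof}

The final instance in Case 2 has $n=4$, $\mu_p=R_d=1$ and $D_d=0$, while $\thp$ is arbitrarily large. So \eqref{eq:old} is false for multiple optima, even if $\sqrt n$ is replaced by another function of $n$.

\subsection{Unbounded optimal sets require two further constants}

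Let $J_p$ be the set of coordinates that vanish on all of $\Fp$, the \emph{implicit equalities} of (P), and define $J_d$ from $\Fd$ in the same way. A recession direction of $\Ss$ is nonnegative and orthogonal to every point of $V_p$, so it is supported on $J_p$. Similarly, recession directions of $\Xs$ are supported on $J_d$. Unbounded optimal sets therefore arise only in the presence of implicit equalities.

Put $W:=\{d\in\Lp:d_{J_p}=0\}$, and let $h_p\ge0$ be the smallest constant such that
\begin{equation}\label{eq:h}
\dist(d,W)\le h_p\|(d_{J_p})^-\|\qquad\text{for all }d\in\Lp\ .
\end{equation}
Some $x^\circ\in\Fp$ is positive outside $J_p$. If $d\in\Lp$ and $d_{J_p}\ge0$, then $x^\circ+\eps d$ is feasible for small $\eps>0$, which forces $d\in W$. Hence $h_p$ is finite by Hoffman's theorem. It does not depend on $c$, and it is zero if (P) is strictly feasible. Define $h_d$ symmetrically. Treating implicit equalities separately follows an idea used by Pe\~na \cite{Pena} for homogeneous systems.

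\begin{theorem}\label{thm:unb}
Let Assumption \ref{as} hold. Let $\hat R_d$ be the largest norm of an extreme point of $\Ss$, and let $\hat D_p$ be the largest distance between extreme points of $\Xs$. Then
\[
h_p\ \le\ \thp\ \le\ 4(1+h_p)(1+h_d)\left(\frac{\hat R_d}{\mu_p\|c\|}+\frac{\hat D_p}{\mu_d\|q\|}\right)\ .
\]
\end{theorem}

\begin{proof}
Write $J:=J_p$ and $I:=J_d$. These sets are disjoint because a strictly complementary optimal pair exists \cite{GT}. Let $G$ be the set of remaining indices. Put $\eta:=1+h_d$ and $\Theta:=\hat R_d/\zeta_p+\hat D_p/\zeta_d\ge1$.

The point $x^\circ$ can be chosen arbitrarily close to $\Xs$. For $d\in\Lp$ and small $\eps>0$, the point $x=x^\circ+\eps d$ has $\|x^-\|=\eps\|(d_J)^-\|$ and $\dist(x,\Fp)\ge\eps\dist(d,W)$. This proves $h_p\le\thp$.

For the upper bound we use the following consequence of \eqref{eq:h}:
\begin{equation}\label{eq:lift}
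\text{if }y=y_J,\text{ then some }\nu=\nu_J\ge0\text{ satisfies }P\nu=Py\text{ and }\|\nu\|\le h_p\|Py\|\ .
\end{equation}
Indeed, $Py\perp W$, so every $d\in\Lp$ satisfies $(Py)^\top d\le\|Py\|\dist(-d,W)\le h_p\|Py\|\,\|(d_J)^+\|$. The last expression is the support function of the compact convex set $\{P\nu:\nu=\nu_J\ge0,\ \|\nu\|\le h_p\|Py\|\}\subset\Lp$, so this set contains $Py$.

Let $x\in V_p\setminus\Fp$, and take $\bar x$, $u$ and $\lambda$ from Lemma \ref{lm:mult}. The face $\{x'\in\Fp:\lambda^\top x'=0\}$ contains $\bar x$, and $\dist(\bar x,\Xs)\le\dist(x,\Xs)$. There are finitely many faces, and disjoint polyhedra are a positive distance apart. So once $\dist(x,\Xs)$ is below a fixed threshold, this face meets $\Xs$. It then contains an extreme point $x^0$ of $\Xs$, and $\lambda^\top x^0=0$. We treat the three parts of $\lambda$ in turn.

\emph{The part on $I$.} The dual version of \eqref{eq:lift}, applied to $y=-\lambda_I$, gives $\nu\ge0$ with $\lambda_I+\nu\in\Lp$ and $\|\nu\|\le h_d\|\lambda_I\|$. Then
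\[
\|\lambda_I\|^2\le\lambda^\top(\lambda_I+\nu)=u^\top(\lambda_I+\nu)\le\eta\|\lambda_I\|\ ,
\]
and so $\|\lambda_I\|\le\eta$.

\emph{The part on $G$.} Put $\lambda':=(\lambda-\lambda_I)/(2\eta)$ and $u':=P\lambda'$. Then $\|u'\|\le(1+\eta)/(2\eta)\le1$ and $\lambda'^\top x^0=0$. Since $\lambda'_I=0$, the vector $u'$ is orthogonal to the recession directions of $\Xs$. Hence $u'^\top x'$ attains its maximum over $x'\in\Xs$ at an extreme point $x^1$. Apply Lemma \ref{lm:pert}(i) to $u'$ and $x^1$, and put $\hat s:=s+\zeta_p\lambda'\in\Fd$. As in \eqref{eq:gaphat},
\[
g_d(\hat s)=\zeta_pu'^\top(x^1-x^0)\le\zeta_p\hat D_p\ .
\]
Recession directions of $\Ss$ vanish on $G$, so $\|s^\star_G\|\le\hat R_d$ for all $s^\star\in\Ss$. Therefore $\zeta_p\|\lambda'_G\|\le\|\hat s_G\|\le\hat R_d+\zeta_p\hat D_p/\zeta_d$, which means $\|\lambda_G\|\le2\eta\Theta$.

\emph{The part on $J$.} We now have $\|\lambda_I+\lambda_G\|\le3\eta\Theta$, and so $\|P\lambda_J\|\le1+3\eta\Theta\le4\eta\Theta$. Replace $\lambda_J$ by the vector that \eqref{eq:lift} provides for $y=\lambda_J$. Since $\bar x_J=0$, the new multiplier still satisfies \eqref{eq:mult}. Its norm is at most $3\eta\Theta+4h_p\eta\Theta$, and Lemma \ref{lm:mult} completes the proof.
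\end{proof}

Neither $h_p$ nor $h_d$ can be dropped. Start from any instance that satisfies Assumption \ref{as} and has $J_p=J_d=\emptyset$, and append a separate block of zero-cost variables. The block $x_1+kx_2=0$ keeps $h_d=0$ and forces $\thp\ge k$. The block $x_2=kx_1+x_3$ keeps $h_p=0$ and forces $\thp\ge k/\sqrt2$. In both cases $\zeta_p$, $\zeta_d$, $\hat R_d$ and $\hat D_p$ are unchanged. We do not claim that the product form in Theorem \ref{thm:unb} is optimal.

\section{Complexity Implications for Restarted PDHG}\label{sec:pdhg}

The iteration bounds of \cite{XFguar} contain the product $\thp/\mu_p$, so substituting \eqref{eq:main} into them would leave a quadratic dependence on the reciprocals of the sharpness values. We avoid this by using Lemma \ref{lm:pert} to bound the distance to $\Xs$ directly.

We first recall the method of \cite{AHLL,XFguar}. Let $V_p=\{x:Ax=b\}$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest nonzero singular values of $A$, and put $\kappa:=\lambda_{\max}/\lambda_{\min}$. To $z=(x,y)$ we associate the slack $s:=c-A^\top y\in V_d$. The saddlepoints of $L(x,y):=c^\top x+b^\top y-y^\top Ax$ over $x\ge0$ form the set $\Zs=\{z:x\in\Xs,\ s\in\Ss\}$. One PDHG step is
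\[
x^{\rm new}=\big(x-\tau(c-A^\top y)\big)^+\ ,\qquad y^{\rm new}=y+\sigma\big(b-A(2x^{\rm new}-x)\big)\ .
\]
For a weight $\omega>0$ we use the step-sizes
\begin{equation}\label{eq:steps}
\tau=\frac{\omega}{2\kappa}\ ,\qquad\sigma=\frac1{2\omega\lambda_{\max}\lambda_{\min}}\ .
\end{equation}
The ``standard'' and ``optimized'' step-sizes in \cite{XFrel} are the cases $\omega=\|q\|/\|c\|$ and $\omega=\zeta_d/\zeta_p$. Since $\tau\sigma\lambda_{\max}^2=\frac14$, the formula $\|z\|_M^2:=\|x\|^2/\tau+\|y\|^2/\sigma+2y^\top Ax$ defines a norm, with distance $\dist_M$. The normalized duality gap is
\[
\rho(r;z):=\frac1r\max\big\{L(x,\hat y)-L(\hat x,y):\ \hat x\ge0,\ \|\hat z-z\|_M\le r\big\}\ .
\]

The method starts at $z^0=0$, and $z^1$ is the result of one step. For $j\ge1$, put $\rho_j:=\rho(\|z^j-z^{j-1}\|_M;z^j)$. PDHG is run from $z^j$ until the average $\bar z$ of its iterates satisfies $\rho(\|\bar z-z^j\|_M;\bar z)\le\rho_j/e$, where $e$ is Euler's number, and then $z^{j+1}:=\bar z$. Accuracy is measured by $\calE_d(z):=\max\{\dist(x,\Xs),\dist(s,\Ss)\}$. We use the following known properties, which originate in \cite{AHLL}.

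\begin{lemma}[Lemmas 2.1, 2.2 and 2.4 of \cite{XFlevel}, with the norm written as in \cite{XFlevel2}]\label{lm:known}
Let $z=(x,y)$ with $x\ge0$, and let $\bar z$ be the average of the first $k$ PDHG iterates generated from $z$.
\begin{enumerate}
\item[(a)] For every $z^\star\in\Zs$, each iterate, and hence $\bar z$, is within $M$-distance $\|z-z^\star\|_M$ of $z^\star$.
\item[(b)] $\rho(\|\bar z-z\|_M;\bar z)\le8\dist_M(z,\Zs)/k$.
\item[(c)] For $r>0$ and $\rho=\rho(r;z)$,
\[
\dist(x,V_p)\le\frac{\rho}{\sqrt\sigma\lambda_{\min}}\ ,\qquad\|s^-\|\le\frac{\rho}{\sqrt\tau}\ ,\qquad\gap(x,s)\le\max\{r,\|z\|_M\}\,\rho\ .
\]
\end{enumerate}
\end{lemma}

If $\bar z=z$, then (a) and strict convexity of the norm show that $z$ is a fixed point of PDHG. It is then optimal and the method stops. So we may assume that all radii are positive. The new ingredient is the following error bound.

\begin{lemma}\label{lm:eb}
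Under the hypotheses of Theorem \ref{thm:main}, every $x\in V_p$ satisfies
\[
\dist(x,\Xs)\le\frac{g_p(x)}{\zeta_p}+\left(\frac{2R_d}{\zeta_p}+\frac{D_p}{\zeta_d}\right)\|x^-\|\ .
\]
\end{lemma}

\begin{proof}
We may assume $x\notin\Xs$. Let $x^\star$ be the projection of $x$ onto $\Xs$, and put $u:=(x-x^\star)/\|x-x^\star\|$. Then $x^\star$ maximizes $u^\top x'$ over $x'\in\Xs$. Take $s$ and $\bar s$ from Lemma \ref{lm:pert} with $x^u=x^\star$. We have
\[
g_p(x)-\zeta_p\|x-x^\star\|=s^\top(x-x^\star)=s^\top x\ge-\|s\|\,\|x^-\|\ ,
\]
and $\|s\|\le2\|\bar s\|\le2R_d+\zeta_pD_p/\zeta_d$.
\end{proof}

Inserting this bound into the restart argument of \cite{AHLL,XFguar} gives the iteration count.

\begin{theorem}\label{thm:pdhg}
Under the hypotheses of Theorem \ref{thm:main}, run restarted PDHG with the step-sizes \eqref{eq:steps}, and put
\[
\calL:=16\kappa\,(R_p+\omega R_d)\left(\frac1{\omega\zeta_p}+\frac1{\zeta_d}\right)\ .
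\]
For $0<\eps\le\calE_d(z^0)$, the number $T$ of PDHG steps needed to reach a point with $\calE_d\le\eps$ satisfies
\[
T\le1+\lceil8e\calL\rceil\cdot\left\lceil\ln\left(8\calL\,(1+\omega)\Big(1+\frac1\omega\Big)\frac{\calE_d(z^0)}{\eps}\right)\right\rceil\ .
\]
\end{theorem}

\begin{proof}
Put $E(z):=\dist(x,\Xs)+\omega\dist(s,\Ss)$ and
\[
\Gamma:=\frac{\calL}{16\kappa}=\frac{R_p}{\omega\zeta_p}+\frac{\omega R_d}{\zeta_d}+\frac{R_p}{\zeta_d}+\frac{R_d}{\zeta_p}\ .
\]
We have $\|z\|_M^2\le\frac32(\|x\|^2/\tau+\|y\|^2/\sigma)$, and $y$ is within $\dist(s,\Ss)/\lambda_{\min}$ of an optimal multiplier. Hence
\begin{equation}\label{eq:ME}
\dist_M(z,\Zs)\le\sqrt{3\kappa/\omega}\;E(z)\ .
\end{equation}

Fix $j\ge1$, and write $z^j=(x,y)$, $\delta_p:=\dist(x,V_p)$ and $\delta_d:=\|s^-\|$. By Lemma \ref{lm:known}(a), all of $z^0=0,z^1,z^2,\dots$ lie in one $M$-ball of radius $\dist_M(0,\Zs)$. Also $E(0)\le R_p+\omega R_d$, because $\|s^\star-c\|\le\|s^\star\|$ for $s^\star\in\Ss$. So Lemma \ref{lm:known}(c) and \eqref{eq:ME} give
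\begin{equation}\label{eq:res}
\max\{\delta_p,\ \omega\delta_d\}\le\sqrt{2\kappa\omega}\,\rho_j\ ,\qquad\gap(x,s)\le2\sqrt{3\kappa/\omega}\,(R_p+\omega R_d)\,\rho_j\ .
\end{equation}

Let $x'$ be the projection of $x$ onto $V_p$. Then $\|(x')^-\|\le\delta_p$ since $x\ge0$, and $g_p(x')+g_d(s)=\gap(x,s)$ since $c\in\Lp$. By \eqref{eq:gap}, $g_p(x')\ge-R_d\delta_p$ and $g_d(s)\ge-R_p\delta_d$. Lemma \ref{lm:eb} and its dual version therefore yield
\begin{align*}
\dist(x,\Xs)&\le\frac{\gap(x,s)+R_p\delta_d}{\zeta_p}+\left(1+\frac{2R_d}{\zeta_p}+\frac{D_p}{\zeta_d}\right)\delta_p\ ,\\
\dist(s,\Ss)&\le\frac{\gap(x,s)+R_d\delta_p}{\zeta_d}+\left(\frac{2R_p}{\zeta_d}+\frac{D_d}{\zeta_p}\right)\delta_d\ .
\end{align*}
By \eqref{eq:easy}, the two expressions in large parentheses sum to at most $4(R_p/\zeta_d+R_d/\zeta_p)$. Together with \eqref{eq:res}, this gives $E(z^j)\le(2\sqrt3+4\sqrt2)\sqrt{\kappa\omega}\,\Gamma\rho_j$. Since $6+4\sqrt6<16$, we conclude that
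\begin{equation}\label{eq:rhosharp}
\dist_M(z^j,\Zs)\le\sqrt{3\kappa/\omega}\;E(z^j)\le\calL\rho_j\ .
\end{equation}

By \eqref{eq:rhosharp} and Lemma \ref{lm:known}(b), the run that starts at $z^j$ ends within $\lceil8e\calL\rceil$ steps. Moreover $\rho_j\le e^{1-j}\rho_1$, and $\rho_1\le8\sqrt{3\kappa/\omega}\,E(z^0)$ by Lemma \ref{lm:known}(b) and \eqref{eq:ME}. Hence $E(z^j)\le8\calL e^{1-j}E(z^0)$. The bound on $T$ follows from $\min\{1,\omega\}\,\calE_d\le E\le(1+\omega)\,\calE_d$.
\end{proof}

\begin{corollary}\label{cor:pdhg}
Under the hypotheses of Theorem \ref{thm:main}, the standard step-sizes give
\[
\calL=16\kappa\left(\frac1{\mu_p}+\frac1{\mu_d}\right)\left(\frac{R_p}{\dist(0,V_p)}+\frac{R_d}{\dist(0,V_d)}\right)\ ,
\]
and the optimized step-sizes give
\[
\calL=32\kappa\left(\frac1{\mu_p}\cdot\frac{R_d}{\dist(0,V_d)}+\frac1{\mu_d}\cdot\frac{R_p}{\dist(0,V_p)}\right)\ .
\]
\end{corollary}

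The corresponding expressions in \cite[Section 4]{XFrel} require unique primal and dual solutions. Up to absolute constants, each of their terms carries an additional factor $\sqrt n/\mu_p$ or $\sqrt n/\mu_d$. Also for unique solutions, and with $\omega=1$, Xiong \cite{Xiong} obtained the leading factor $\kappa(\|x^\star\|_1+\|s^\star\|_1)/\min\{\zeta_p,\zeta_d\}$, which is already linear in the reciprocal of the sharpness. For $\omega=1$, Theorem \ref{thm:pdhg} gives $\calL\le32\kappa(R_p+R_d)/\min\{\zeta_p,\zeta_d\}$. This replaces the $\ell_1$ norms by Euclidean norms and allows multiple optima.

The bounds in \cite{XFguar,XFlevel,XFlevel2} also allow multiple optima, but they are stated in terms of Limiting Error Ratios or level-set geometry, and we do not claim to improve them on every instance. Apart from $\kappa$, Corollary \ref{cor:pdhg} involves only the LP sharpness and the relative size of the optimal solutions.

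\end{document}
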